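# Flickering Multi-Armed Bandits Without Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Flickering Multi-Armed Bandit (FMAB), a learner moves between arms along the edges of a changing random graph. Chakraborty, Rege, Monteleoni and Chen gave regret bounds for a lazy-walk algorithm on i.i.d. Erdős–Rényi graphs and on edge-Markovian graphs. We give short, elementary proofs of both bounds by averaging over the graphs. The proofs use no spectral gap, stationary distribution or mixing time of the walk. In the edge-Markovian case, Bayes' rule shows that the learner's path reveals little about the edges it has not crossed. This argument also removes the stickiness assumption $\beta=O(1/n)$ and the dependence on the horizon.

**Keywords:** Multi-Armed Bandits; Random Walks; Dynamic Graphs.

## 1. Introduction

A vehicle is searching a flooded town for the best place to install a radio relay. It can test a site only by driving there, and the passable roads change from one minute to the next. A simple plan is to wander at random for a while, choose the site with the best readings, and wander on until that site is reached again. The plan works if wandering brings the vehicle to every site often enough.

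Chakraborty et al. (2026a), henceforth CRMC, formalized this situation as the FMAB model. Their two main theorems bound the regret of this plan, one for independently resampled graphs and one for graphs whose edges follow two-state Markov chains. Except in the homogeneous i.i.d. case, they condition on the graphs and compare the walk with a stationary distribution that changes every round.

The regret, however, depends only on the path of the walk. We therefore condition on the path and average over the graphs.

**Contributions.** We prove both theorems for the same algorithm.

- For edge-Markovian graphs, CRMC use typicality of the graphs, two bounds on edge flips, Cheeger's inequality, two drift estimates, a total-variation recursion, Freedman's inequality and a separate navigation argument. We replace these with one application of Bayes' rule (Lemma 8) and one count of visits (Lemma 9). Stickiness is not needed.
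- For i.i.d. graphs, the averaged walk is a Markov chain, and one supermartingale gives both exploration and navigation (Lemma 6). The homogeneous case then follows from Jensen's inequality. The heterogeneous case follows by counting the crossings of a cut (Lemma 7). No concentration of the realized graphs is needed.

**Related work.** The only earlier argument we know for these theorems is that of CRMC. We keep their division into coverage, identification and navigation, and our homogeneous transition bound is a form of their Doeblin minorization. We use none of their lemmas. In particular, we avoid the one-step total-variation contraction by the spectral gap in their Appendix C.5, which fails for a point mass on a sparse expander. Their later paper (Chakraborty et al., 2026b) assumes that all the graphs share a stationary distribution, so it does not cover these models.

Adversarial changes of the graph can make hitting times exponential (Avin et al., 2008). For edge-Markovian graphs, Cai et al. (2020) study mixing under fast and slow change, and Shimizu and Shiraga (2023) study the Metropolis walk. Cover times of static random graphs go back to Jonasson (1998) and Cooper and Frieze (2007). Averaging over the graph is the familiar *annealed* viewpoint, used for example by Bordenave et al. (2018). Lemma 7 adapts the level-set argument of Benjamini and Kozma (2005) to a slightly nonreversible chain. The exponential supermartingales we use are standard.

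## 2. Models and Problem Formulation

There is a set $A$ of $n\ge2$ arms. Arm $a$ gives independent rewards from a fixed distribution on $[0,1]$ with mean $\mu(a)$. The best arm $a^*$ is unique, and $\Delta=\min_{a\ne a^*}(\mu(a^*)-\mu(a))$.

Undirected graphs $G_t=(A,E_t)$ evolve independently of the rewards and of the learner's randomness. Let $L_t(x)$ consist of $x$ and its neighbors in $G_t$. From a fixed initial arm $a_0$, the learner chooses $a_t\in L_t(a_{t-1})$ in round $t$. Its regret is
$$R(T)=\sum_{t=1}^T\big(\mu(a^*)-\mu(a_t)\big).$$
This is the quantity bounded in the proofs of CRMC. Their displayed definition uses realized rewards instead. That version has the same expectation, but it can fluctuate on the scale $\sqrt T$ even under optimal play.

**Erdős–Rényi (ER) Graph Process.** Each pair $\{x,y\}$ is present with probability $p_{xy}$, independently over pairs and rounds. The model is *homogeneous* if every $p_{xy}$ equals $p$. The parameters of the heterogeneous model are those of CRMC:
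$$d_x=\sum_{y\ne x}p_{xy},\qquad \sigma=\min_xd_x,\qquad \mathrm{Vol}(S)=\sum_{x\in S}d_x,\qquad \Phi(S)=\sum_{x\in S,\,y\notin S}p_{xy},$$
$$\varphi=\min_{0<\mathrm{Vol}(S)\le \mathrm{Vol}(A)/2}\frac{\Phi(S)}{\mathrm{Vol}(S)}\le1,\qquad n_{\rm eff}=\frac{\mathrm{Vol}(A)+n}{\sigma}.$$

**Edge-Markovian Graph Process.** The graph $G_0$ is fixed and arbitrary. In each round, independently over pairs, an absent edge appears with probability $\alpha\in(0,1)$ and a present edge disappears with probability $\beta\in(0,1)$. The limiting density is $p_\infty=\alpha/(\alpha+\beta)$.

**Notation and Tools.** Logarithms are natural. For a failure probability $\delta\in(0,1)$, put
$$\ell=\lceil\log(12n^3/\delta)\rceil\le9\log(n/\delta),\qquad s=\lceil2/\Delta^2\rceil\,\ell\le3\ell/\Delta^2 .$$
We cite two textbook inequalities (Mitzenmacher and Upfal, 2017, Chapter 4).

- *Hoeffding:* an average of $k$ independent $[0,1]$-valued variables differs from its mean by at least $\eta$ with probability at most $2e^{-2k\eta^2}$.
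- *Chernoff:* a sum $Z$ of independent indicators satisfies $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

## 3. The Phase-Based Learning Algorithm

The *free walk* starts at $X_0=a_0$ and chooses $X_t$ uniformly from $L_t(X_{t-1})$ in every round. The algorithm of CRMC is as follows.

- **Phase I** ($t\le T_0$). Play $a_t=X_t$. At the end, let $\hat a$ be an arm with the largest empirical mean, taken to be zero for unplayed arms.
- **Phase II** ($t>T_0$). Keep playing $X_t$ until it lands on $\hat a$, and then stay at $\hat a$.

**Lemma 1 (From Visits to Regret).** *Suppose that each of the following events has probability at least $1-\delta/3$:*

- *(C) every arm occurs at least $s$ times among $X_1,\dots,X_{T_0}$;*
- *(N) the arm $a^*$ occurs among $X_{T_0+1},\dots,X_{T_0+M}$.*

*Then, with probability at least $1-\delta$, we have $R(T)\le T_0+M$ for all $T$.*

*Proof.* The free walk is independent of the rewards. Condition on a path satisfying (C). By Hoeffding's inequality, some empirical mean has error at least $\Delta/2$ with probability at most $2ne^{-s\Delta^2/2}\le2ne^{-\ell}\le\delta/3$. Otherwise $\hat a=a^*$. If (N) also holds, the learner stays at $a^*$ from round $T_0+M$ onward, and each earlier round costs at most one. ∎

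## 4. Performance Guarantees

### 4.1 Regret with i.i.d. Erdős–Rényi Graphs

**Theorem 2 (Regret for ER Graphs).** *Define $r$ and $H$ as follows.*

- *(a) In the homogeneous model with $p>0$, let $r=H=n+2/p$.*
- *(b) In the heterogeneous model with $\sigma\ge2$ and $\varphi>0$, let $r=2\kappa n_{\rm eff}$ and $H=24\kappa n_{\rm eff}/\varphi^2$, where $\kappa=n^{144/(\varphi\sigma)}$.*

*If $T_0\ge2H\ell+2rs$, then with probability at least $1-\delta$,*
$$R(T)\le T_0+\lceil2H\ell\rceil\qquad\text{for all }T.$$

The proof is in Appendices A and B. We show that $r$ bounds the mean return time to an arm and $H$ bounds its mean hitting time. These two bounds give (C) and (N).

**Remark 3 (Recovering the Original Statements).** The hypotheses of the ER theorem of CRMC appear in their appendices. In the homogeneous case they take $np=\Omega(1)$, so $r,H=O(n)$.

In the heterogeneous case they assume $\sigma\ge C\log(nT/\delta)$, and the proof of their typicality lemma (their Appendix B.2) assumes that $\varphi$ is a constant. Then $\kappa=O(1)$, and the smallest allowed $T_0$ gives
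$$R(T)=O\!\left(\frac{n_{\rm eff}}{\varphi^2}\log\frac n\delta+\frac{n_{\rm eff}}{\Delta^2}\log\frac n\delta\right).\tag{1}$$
This is within their detailed bound, whose parameter $\gamma_{\rm het}$ has order $\varphi^2$. In fact (1) needs only $\varphi\sigma=\Omega(\log n)$. Appendix D shows that it is false without some restriction on $\varphi$.

Their main-text statement is the case $n_{\rm eff}=O(n)$, where again $r,H=O(n)$. Thus, in both models, taking $T_0$ to be the sum of the first two terms below, rounded up, gives their bound
$$R(T)\le c_1n\log(nT/\delta)+c_2\frac{n\log(n/\delta)}{\Delta^2}+c_3n\log(n/\delta).$$

Their appendices also consider a Phase II that moves to $\hat a$ as soon as it is available. Each round offers $a^*$ with conditional probability at least $p^*=\min_{x\ne a^*}p_{xa^*}$. If $p^*>0$, the same proof therefore gives navigation cost $\lceil\log(3/\delta)/p^*\rceil$ for that variant.

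### 4.2 Regret with Edge-Markovian Graphs

**Theorem 4 (Regret for Edge-Markovian Graphs).** *Suppose that $np_\infty\ge4\cdot10^6\,\ell$. Put $\rho=1-|1-\alpha-\beta|$ and $T_{\rm burn}=\lceil\log(2n)/\rho\rceil$. If $T_0\ge T_{\rm burn}+320ns$, then with probability at least $1-\delta$,*
$$R(T)\le T_0+160n\ell\qquad\text{for all }T.$$

The proof is in Appendix C, and the constants are not optimized. As long as no arm has been visited too often, the walk crosses any given unused pair at its current arm with probability $\Theta(1/n)$. The upper estimate keeps every visit count small. The lower estimate then supplies visits to every arm.

CRMC assume *typicality*, meaning $np_\infty\ge C_0\log(nT/\delta)$ for a sufficiently large absolute constant $C_0$, and *stickiness*, meaning $\beta=O(1/n)$. Typicality implies our hypothesis. It also makes $n$ large, so stickiness gives $\beta\le1/2$ and hence $\rho\ge(\alpha+\beta)/3$. Taking $T_0$ to be the sum of the first three terms below, rounded up, gives their bound
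$$R(T)\le c_0\frac{\log(nT/\delta)}{\alpha+\beta}+c_1n\log(nT/\delta)+c_2\frac{n\log(n/\delta)}{\Delta^2}+c_3n\log(n/\delta)$$
with absolute constants.

### 4.3 Expected Regret

**Corollary 5 (Expected Regret Bound).** *Let $T\ge2$, set $\delta=1/T$, and use the smallest allowed $T_0$. Under Theorem 2 with $r,H=O(n)$,*
$$\mathbb E[R(T)]=O\big(n\log(nT)/\Delta^2\big).$$
*Under Theorem 4, the same bound holds with $T_{\rm burn}$ added.*

*Proof.* The failure event contributes at most $T\delta=1$. ∎

CRMC treat the burn-in as a lower-order term. Here it does not depend on $T$, and it is absorbed whenever $\rho=\Omega(1/n)$.

## 5. Conclusion

Both regret theorems follow from visit counts for the walk averaged over the environment. After burn-in, the edge-Markovian proof uses only the independence of different edges and their one-round probabilities. It therefore applies equally to static random graphs, to rapidly changing ones, and to edges with arbitrary memory.

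## Appendix A. Regret Analysis: Homogeneous ER Graphs

With i.i.d. graphs, the free walk is a time-homogeneous Markov chain. Its kernel satisfies
$$W(x,y)=p_{xy}\,\mathbb E\frac1{2+Z_{xy}}\qquad(y\ne x),\tag{2}$$
where $Z_{xy}$ counts the neighbors of $x$ other than $y$ in one graph. Fix an arm $a$ and let $\tau=\min\{t\ge1:X_t=a\}$.

**Lemma 6 (From Hitting Times to Visits).** *In either ER model, suppose that $\mathbb E_x\tau\le H$ for all $x$ and $\mathbb E_a\tau\le r$. For any initial law, the number $N_m$ of occurrences of $a$ among $X_0,\dots,X_{m-1}$ satisfies*
$$\mathbb P(N_m\le k)\le2\exp\!\Big(\frac{2rk-m}{2H}\Big).$$

*Proof.* Set $u(a)=H$, and $u(x)=H+\mathbb E_x\tau$ for $x\ne a$. Then $H\le u\le2H$. Conditioning on the first step gives
$$(Wu)(x)=H+\mathbb E_x\tau-1\le u(x)-1+r\mathbf 1_{\{x=a\}}\le u(x)\exp\!\Big(-\frac1{2H}+\frac rH\mathbf 1_{\{x=a\}}\Big).$$
Hence $u(X_t)\exp((t-2rN_t)/(2H))$ is a supermartingale. It follows that $\mathbb E\exp((m-2rN_m)/(2H))\le2$, and Markov's inequality finishes the proof. ∎

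*Proof of Theorem 2(a).* By (2) and Jensen's inequality, $W(x,y)\ge p/(2+np)$ for $y\neq x$. Likewise $W(x,x)=\mathbb E[1/|L_1(x)|]\ge1/(1+np)$. Every entry of $W$ is thus at least $1/(n+2/p)$, so Lemma 6 applies to every arm with $r=H=n+2/p$.

Apply it from round $1$ with $m=T_0$ and $k=s$. A union bound shows that (C) fails with probability at most $2ne^{-\ell}\le\delta/3$. Next apply it to $a^*$ from round $T_0+1$, with $m=M=\lceil2H\ell\rceil$ and $k=0$. Then (N) fails with probability at most $2e^{-\ell}\le\delta/3$. Lemma 1 concludes the proof. ∎

## Appendix B. Regret Analysis: Heterogeneous ER Graphs

The last paragraph above also proves Theorem 2(b), once we have the following bounds.

**Lemma 7 (Return and Hitting Times).** *Under the hypotheses of Theorem 2(b),*
$$\mathbb E_a\tau\le2\kappa n_{\rm eff},\qquad \mathbb E_z\tau\le24\kappa n_{\rm eff}/\varphi^2\quad(z\ne a).$$

*Proof.* **Step 1. The kernel.** The variable $Z=Z_{xy}$ is a sum of independent indicators with mean in $[d_x-1,d_x]$. Therefore
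$$\frac1{d_x+2}\le\mathbb E\frac1{2+Z}\le\int_0^1\mathbb E[w^Z]\,dw\le\int_0^1e^{-(1-w)\mathbb EZ}\,dw\le\frac1{d_x-1}.$$
With $\varepsilon=6/\sigma$, equation (2) gives
$$p_{xy}\le(d_x+2)W(x,y)\le(1+\varepsilon)p_{xy}\qquad(y\ne x).\tag{3}$$
Since $\varphi>0$, the chain is irreducible and $\tau$ has finite mean.

**Step 2. Crossing a level set.** Start the chain at any arm $z$, and let $b=\mathbf 1_{\{z\ne a\}}$. Define
$$f(x)=\frac{\mathbb E_z\,\#\{0\le t<\tau:X_t=x\}}{d_x+2}.$$
Then $f(a)\le(1-b)/\sigma$. Take $\lambda\ge f(a)$ such that $S=\{x:f(x)\le\lambda\}$ is not all of $A$.

Since $a\in S$, the number of entrances to $S$ up to time $\tau$ exceeds the number of exits by at most $b$. The expected number of steps from $x$ to $y$ in that time is $f(x)(d_x+2)W(x,y)$. Taking expectations and using (3), we get
$$\sum_{x\in S,\,y\notin S}p_{xy}\,\big(f(y)-\lambda\big)\le\varepsilon\lambda\Phi(S)+b.$$
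The summands are nonnegative. By Markov's inequality, at least half of the total weight $\Phi(S)$ lies on pairs with
$$f(y)\le\lambda':=(1+2\varepsilon)\lambda+2b/\Phi(S).$$
Thus $S'=\{x:f(x)\le\lambda'\}$ satisfies $\mathrm{Vol}(S')\ge\mathrm{Vol}(S)+\Phi(S)/2$.

**Step 3. Iteration.** Repeat Step 2 from $\lambda_0=f(a)$ to obtain sets $S_0\subsetneq\dots\subsetneq S_J=A$. For $k<J$, let $v_k=\min\{\mathrm{Vol}(S_k),\mathrm{Vol}(A\setminus S_k)\}$. Then $\sigma\le v_k\le n^2/2$ and $\Phi(S_k)\ge\varphi v_k$.

Split these indices into two runs, according to whether $\mathrm{Vol}(S_k)\le\mathrm{Vol}(A)/2$. Within the first run, $v_k$ grows at each step by a factor of at least $1+\varphi/2\ge e^{\varphi/3}$. Within the second, it shrinks by at least that factor. So each run has at most $6\log n/\varphi$ terms, and its sum of $1/v_k$ is at most $(1+2/\varphi)/\sigma\le3/(\varphi\sigma)$. Consequently
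$$\max_xf(x)\le(1+2\varepsilon)^J\Big(f(a)+\sum_{k<J}\frac{2b}{\Phi(S_k)}\Big)\le\frac\kappa\sigma\Big(1-b+\frac{12b}{\varphi^2}\Big).$$
Finally, $\mathbb E_z\tau=\sum_x(d_x+2)f(x)\le2\,\mathrm{Vol}(A)\max_xf(x)$, and $\mathrm{Vol}(A)/\sigma\le n_{\rm eff}$. ∎

## Appendix C. Regret Analysis: Edge-Markovian Graphs

### C.1 Model and Notation

Write $p=p_\infty$, $d=np$, $K=10^4\ell$ and $m=160n\ell$. The hypothesis of Theorem 4 gives $400K\le d\le n$.

The probability of an edge evolves by $q\mapsto\alpha+(1-\alpha-\beta)q$, which has fixed point $p$. For $t\ge T_{\rm burn}$, therefore,
$$|\mathbb P(e\in E_t)-p|\le(1-\rho)^t\le\frac1{2n}\le\frac p2.$$
In the next two lemmas we count time from a fixed round $t_0\ge T_{\rm burn}$ and start the walk at a fixed arm. We use only two facts about the graphs: the histories $(\mathbf 1_{\{e\in E_t\}})_t$ of different pairs $e$ are independent, and $p/2\le\mathbb P(e\in E_t)\le2p$.

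To handle small degrees, put $D_t(x)=\max\{|L_t(x)|,d/4\}$. Let $Y$ follow the free walk, except that on step $t$ from $x$ it is killed with probability $1-|L_t(x)|/D_t(x)$. Given the graphs, $Y$ moves to each $y\in L_t(x)$ with probability $1/D_t(x)$.

Call a path *light* if no arm occurs in it more than $K$ times. A pair of distinct arms is *used* if they are consecutive somewhere in the path, in either order. In a light path, each arm belongs to at most $2K$ used pairs.

### C.2 One Step Given the Path

**Lemma 8 (Next-Step Probabilities).** *Let $\mathbb Q$ be the joint law of the graphs and the walk, conditioned on $Y$ following a light path $(x_0,\dots,x_{t-1})$ of positive probability. Put $x=x_{t-1}$. Then $\mathbb Q(Y_t=y)\le4/d$ for every arm $y$. If $y\ne x$ and $\{x,y\}$ is unused, then*
$$\frac1{20n}\le\mathbb Q(Y_t=y)\le\frac{16}n.$$

*Proof.* We have $\mathbb Q(Y_t=y)=\mathbb E_{\mathbb Q}[\mathbf 1_{\{y\in L_t(x)\}}/D_t(x)]$, which is at most $4/d$.

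**Step 1. Bayes' rule.** Under $\mathbb Q$, the graphs have density $\Lambda/\mathbb E\Lambda$ with respect to their original law, where
$$\Lambda=\prod_{j=1}^{t-1}\frac{\mathbf 1_{\{x_j\in L_j(x_{j-1})\}}}{D_j(x_{j-1})}.$$
Let $e$ be any unused pair, and let $\Lambda_0$ be the value of $\Lambda$ after deleting $e$ from every graph. The deletion changes no numerator. It changes at most $2K$ denominators, namely those with $x_{j-1}\in e$. Each of these falls by at most one and remains at least $d/4$. Since $(1+4/d)^{2K}\le2$,
$$\Lambda_0/2\le\Lambda\le\Lambda_0.$$
Let $F\ge0$ be a bounded function of the histories of the pairs other than $e$. Then $F\Lambda_0$ is independent of the history of $e$, so $\mathbb E[F\Lambda_0\mathbf 1_{\{e\in E_t\}}]=\mathbb P(e\in E_t)\,\mathbb E[F\Lambda_0]$. Comparing $\Lambda$ with $\Lambda_0$ gives
$$\frac p4\,\mathbb E_{\mathbb Q}F\le\mathbb E_{\mathbb Q}\big[F\mathbf 1_{\{e\in E_t\}}\big]\le4p\,\mathbb E_{\mathbb Q}F.\tag{4}$$

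**Step 2. The two bounds.** Taking $F=1$ shows that every unused pair is present at time $t$ with $\mathbb Q$-probability at most $4p$. Hence $\mathbb Q(Y_t=y)\le4p\cdot4/d=16/n$.

For the lower bound, put $D=d/4+|L_t(x)\cup\{y\}|$. This is at least $D_t(x)$ and does not depend on the history of $\{x,y\}$. Counting used and unused pairs at $x$ separately,
$$\mathbb E_{\mathbb Q}D\le d/4+2+2K+4pn\le5d.$$
By (4) with $F=1/D$ and Jensen's inequality, $\mathbb Q(Y_t=y)\ge(p/4)/(5d)=1/(20n)$. ∎

### C.3 Uniform Visitation

**Lemma 9 (Visits in One Block).** *With probability at least $1-2n^2e^{-\ell}$, the free walk from a fixed arm visits every arm at least $\ell$ times in steps $1,\dots,m$.*

*Proof.* Call a step $t\le m$ *active* if $Y$ is alive at time $t-1$ and $(Y_0,\dots,Y_{t-1})$ is light. The active steps form an initial interval. For an arm $a$, define
$$I_t=\mathbf 1_{\{t\text{ active},\,Y_t=a\}},\qquad q_t=\mathbb E[I_t\mid Y_0,\dots,Y_{t-1}],\qquad N_a=\sum_{t=1}^mI_t,\qquad V_a=\sum_{t=1}^mq_t.$$

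**Step 1. Two exceptional events.** Since $1+(e^\theta-1)q_t\le\exp((e^\theta-1)q_t)$, successive conditioning gives $\mathbb E\exp(\theta N_a-(e^\theta-1)V_a)\le1$ for every real $\theta$. Take $\theta=\pm1$ and apply Markov's inequality. Outside an event of probability at most $2ne^{-\ell}$,
$$V_a/2-\ell\le N_a\le2V_a+\ell\qquad\text{for all }a.\tag{5}$$
The walk can be killed only if some $|L_t(x)|$ is less than $d/4$. Each $|L_t(x)|$ is a sum of independent indicators with mean at least $d/2$. By Chernoff's bound, the probability of killing within $m$ steps is at most $nme^{-d/16}\le n^2e^{-\ell}$.

Together these events have probability at most $2n^2e^{-\ell}$. Assume from now on that (5) holds and the walk survives.

**Step 2. No arm is visited too often.** Call an active step *stale for $a$* if it starts at $a$, or at an arm whose pair with $a$ is already used. The path before the last active step is light. So there are at most $2K+1$ such starting arms, each occurring at most $K$ times, and at most $3K^2$ stale steps. By Lemma 8,
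$$V_a\le m\cdot\frac{16}n+3K^2\cdot\frac4d\le2560\ell+300\ell.$$
Now (5) gives $N_a\le5721\ell<K$ for every $a$. The first arm to occur $K+1$ times in $(Y_0,\dots,Y_m)$ would have $N_a\ge K$. Hence the path stays light, and all $m$ steps are active.

**Step 3. Every arm is visited often enough.** Since $K\le n/400$, we have $3K^2\le75n\ell\le m/2$. At least $m/2$ steps are therefore not stale for $a$. Lemma 8 gives $V_a\ge m/(40n)=4\ell$, and (5) gives $N_a\ge\ell$. ∎

### C.4 Final Regret Bound

*Proof of Theorem 4.* For a fixed $t_0\ge T_{\rm burn}$, call the block of rounds $t_0+1,\dots,t_0+m$ *bad* if the free walk visits some arm fewer than $\ell$ times in it.

The position $X_{t_0}$ depends on the graphs. Given all the graphs, however, the walk is a Markov chain. The conditional probability of a bad block is thus at most the sum of the corresponding probabilities for the $n$ fixed starting arms. Averaging over the graphs and using Lemma 9,
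$$\mathbb P(\text{the block is bad})\le2n^3e^{-\ell}\le\delta/6.$$
Taking $t_0=T_0$ proves (N) with $M=m$.

Put $k=\lceil2/\Delta^2\rceil$. Since $2km=320ns$, Phase I contains $2k$ disjoint blocks after burn-in. By Markov's inequality, more than $k$ of them are bad with probability at most $\delta/3$. Otherwise every arm receives at least $k\ell=s$ visits, which proves (C). Lemma 1 concludes the proof. ∎

## Appendix D. Hardness Under Vanishing Conductance

This appendix is not used in the proofs above. It shows that the degree hypothesis alone does not imply (1), so the factor $\kappa$ cannot simply be dropped.

**Proposition 10 (Large Degrees Do Not Suffice).** *There are heterogeneous ER instances with $n\to\infty$, $\sigma=\Omega(n^{1/3})$, $n_{\rm eff}\le7n$, $\varphi\ge n^{-2}$ and $\Delta=1$ such that, for any $T_0$, we have $R(n^6)=n^6$ with probability tending to one.*

For these instances, with $T=n^6$ and $\delta=1/2$, the degree hypothesis holds while (1) would give $O(n^5\log n)$.

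*Proof.* Let $k=h^2+1$. Arrange layers $U_1,U_1',\dots,U_k,U_k'$ from left to right, with $|U_i|=h$ and $|U_i'|=4h$. Pairs between $U_i$ and $U_i'$ have probability $1$. Pairs between $U_i'$ and $U_{i+1}$ have probability $1/2$, and all others have probability $0$. Then $n=5hk$, all expected degrees lie in $[h,6h]$, and every cut has weight at least $1/2$. This gives the stated graph parameters.

Consider an arm with $j$ certain neighbors and $j$ uncertain ones. Fix an uncertain neighbor, and let $B\in[j+1,2j]$ count the available arms other than it. The odds of moving to a certain rather than an uncertain neighbor are
$$\theta_j=\frac{\frac12\mathbb E\frac1B+\frac12\mathbb E\frac1{B+1}}{\frac12\mathbb E\frac1{B+1}}\in\Big[2+\frac1{2j},\ 2+\frac1j\Big].$$
The layer of the free walk is a birth-and-death chain. Its odds of moving right rather than left are $\theta_{4h}$ at an interior $U_i$ and $1/\theta_h$ at an interior $U_i'$. By the gambler's-ruin formula, the probability that an excursion from $U_1$ reaches $U_k'$ is at most the product of the interior odds:
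$$\Big(\frac{\theta_{4h}}{\theta_h}\Big)^{k-1}\le\Big(\frac{8h+1}{8h+2}\Big)^{h^2}\le e^{-h/10}.$$
Start in $U_1$. Give reward $1$ to one arm in $U_k'$ and reward $0$ to all others. The algorithm plays only arms that the free walk has visited, so $R(n^6)=n^6$ with probability at least $1-n^6e^{-h/10}$, which tends to one. ∎
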